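\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathcal{E}}

\title[The Red Queen Ceiling under a Budget of Games]{The Red Queen Ceiling under a Fixed Budget of Games: A Sharp Factor $4/3$ and an Exact Optimum at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A rating platform stages a limited number of games while the skills it tracks keep drifting.
In Nozawa's linear-Gaussian model, where everyone plays once per period, this leaves a steady-state error $1-r_\infty^2$ (the ``Red Queen'' ceiling).
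We ask how far this error can be lowered when the total number of games is kept but the schedule and the rating algorithm are arbitrary.
We obtain three results.
First, no policy removes more than a quarter of the error, and this constant is sharp in the limit of slow drift and small noise.
Second, when the outcome variance is a sufficiently small multiple of the one-period drift variance, we find the optimal error in closed form.
It is approached by exhibitions, in which a rotating host plays a large table every second period, and a cap of $R$ games per player per period costs an excess error of order $1/R$.
Third, in the reduced mean-field model that treats players' errors as independent, one game per player per period is optimal once the outcome variance is at least three times the drift variance.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Competitive platforms learn about their users only through games, and what they learn goes out of date as skills change.
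The accuracy of a rating system is therefore limited by the number of games played.
The design question is how to spend those games.

Nozawa \cite{Nozawa2025} studies a tractable version of this problem.
Skills follow independent Gaussian AR(1) processes with persistence $\lambda$, and a game reveals a skill difference with noise variance $\beta^2$.
In each period the $N$ players are split into $N/2$ pairs.
In the mean-field limit, the best linear update attains a long-run correlation $r_\infty<\lambda$ between rating and skill, whatever the assortativity of the pairing.
These two findings are called the Red Queen effect and the invariance principle.

This paper asks how much of the error $1-r_\infty^2$ is forced by the number of games.
We keep the skills, the outcomes, and the average budget of $N/2$ games per period.
We drop the requirement that the games of a period form a matching, and we allow every adaptive schedule and every estimator based on the full history.

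At low noise the ceiling can then be beaten.
Seat the players at large tables, and let each table meet every second period for an \emph{exhibition}, in which one member plays all the others.
The host's skill cancels when the scores are centered.
Each member thus receives an almost direct measurement every two periods, instead of a comparison with an equally uncertain opponent in every period.
If the host rotates, nobody plays more often in the long run than before.
The error falls by up to a quarter.

Our main results are the corresponding lower bounds.
No policy ever gains more than a quarter, and for all sufficiently small positive noise no policy improves on the large-table limit of exhibitions.
The first statement treats a game as an arbitrary linear measurement.
The second needs the structure of comparisons: a connected group of players learns all its internal differences, but none of its games measures its own mean.

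Throughout, the objective is rating accuracy.
We do not optimize the match utility or the waiting cost considered in \cite{Nozawa2025}.
Three technical lemmas are proved in the Appendix.

\subsection{Related Literature}
The problem lies between (i) rating dynamics, (ii) the design of comparison experiments, and (iii) the scheduling of Kalman filters.

\subsubsection*{Rating dynamics.}
The closest work is \cite{Nozawa2025}, which supplies the model and the benchmark.
Its sequel \cite{Nozawa2026} concerns the spread of Elo ratings for fixed skills, again with one perfect matching per round.
Error bounds for Elo are proved in \cite{OTZ} for fixed skills and in \cite{Zanetti} for evolving skills, and estimators for smoothly varying strengths are analyzed in \cite{AKT}.
Carrying one variance per player, as in Section~\ref{sec:mf}, is the idea of Glicko \cite{Glickman} and TrueSkill \cite{TrueSkill}.
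We know of no earlier exact optimum over all budgeted schedules and all estimators for drifting skills.

\subsubsection*{Design of comparison experiments.}
For static quantities, the competition between star-like and regular designs is well known \cite{Bailey,BaileyCameron}.
The star minimizes the average variance of estimated differences among trees, while Johnson and Walters \cite{JW} show that neither kind of design is optimal near average degree three.
The idea of comparing everyone with a common reference belongs to this literature, and Lemma~\ref{lem:graph} is a regularized version of the extremality of the star.
With drift, the graph of a period need not be connected, and the platform must also decide when each direction is worth measuring.

\subsubsection*{Scheduling of Kalman filters.}
We replace the budget by a price per game, following Whittle's relaxation \cite{Whittle} and its use for Kalman filters by Le Ny, Feron and Dahleh \cite{LFD}; see \cite{DanceSilander} for the scalar problem in discrete time.
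In those works a measurement concerns one of several independent systems, so the priced problem decouples.
Games correlate the players and prevent this.
We use instead the finite-dimensional form of Krein's spectral shift formula \cite{Simon}, which amounts to eigenvalue interlacing \cite[Section~4.3]{HJ}.

\subsection{Summary of Contributions}
Let $\Theta(s)$ be the long-run error for a single skill observed directly, every second period, with noise variance $s$.
It has the closed form \eqref{eq:Theta}.

\begin{itemize}
\item \textbf{A schedule that beats the ceiling.}
Exhibitions with $R$ guests per table attain error at most $\Theta(\beta^2)+1/(R+1)$ (Proposition~\ref{prop:exhibition}).
For large $R$ this is below $1-r_\infty^2$ whenever $\beta^2\le\lambda^4(1-\lambda^2)/4$.

\item \textbf{A sharp universal limit.}
For all $\lambda$ and $\beta$, every policy within the budget has error at least $\Theta(\beta^2/2)\ge\frac34(1-r_\infty^2)$.
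The constant $3/4$ is best possible (Theorem~\ref{thm:universal}).

\item \textbf{The exact optimum at low noise.}
If $\lambda\ge\lambda_0>0$ and $\beta^2\le b_0(1-\lambda^2)$, the optimal error equals $\Theta(\beta^2)$.
A cap of $R$ games per player per period adds at least $c\beta^2/R$ (Theorem~\ref{thm:exact}).
The constants $b_0,c>0$ depend only on $\lambda_0$; we do not compute them.

\item \textbf{Optimality of pairing at high noise, in the mean-field model.}
If $\beta^2\ge3(1-\lambda^2)$, no schedule beats $1-r_\infty^2$ in the reduced model with independent errors (Theorem~\ref{thm:mf}).
\end{itemize}

\section{The Budgeted Model and Covariance Dynamics}
\label{sec:model}

Fix $0<\lambda<1$ and $\beta>0$, and put
\[
q:=1-\lambda^2,\qquad b:=\beta^2/q .
\]
Thus $q$ is the variance of one period of drift, and $b$ is the outcome variance in that unit.

\subsection{Microscopic Dynamics and Admissible Policies}
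The skills $\rho_t\in\mathbb R^N$ start from $\rho_0\sim\mathcal N(0,I)$ and evolve by
\[
\rho_{t+1}=\lambda\rho_t+\sqrt q\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I).
\]
A game between $i\ne j$ in period $t$ returns $\rho_{i,t}-\rho_{j,t}+\omega$ with $\omega\sim\mathcal N(0,\beta^2)$.
The initial skills, the skill shocks and the outcome noises are all independent.

\begin{definition}[Admissible policies]
\label{def:policy}
In each period $t\ge0$ a policy stages finitely many games, one after another.
Each decision may depend on all earlier outcomes and on independent randomization.
The games of period $t$ form a multigraph $G_t$ with $|G_t|$ edges and Laplacian $L_t$.
The rating vector $X_t$ is any function of the information available before period $t$.
The policy is \emph{admissible} on the horizon $T$ if $\E\sum_{t=0}^{T-1}|G_t|\le NT/2$.
Its error is
\[
\Err_T:=\frac1{NT}\sum_{t=1}^{T}\E|\rho_t-X_t|^2 .
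\]
We write $\Err^*$ for the infimum of $\Err_T$ over all $N$, $T$ and admissible policies.
\end{definition}

A rating whose correlation with the skill is $r$ has mean squared error $1-r^2$ after the best affine rescaling.
A lower bound on $\Err^*$ is therefore a ceiling on the average of $r^2$.

\subsection{The Covariance Recursion}
We measure variances in units of $q$.
One period of drift, and one direct observation with noise variance $qn$, then act on a variance by
\[
D(v):=\lambda^2v+1,\qquad M_n(v):=\frac{vn}{v+n}.
\]
Note that $1-qD(v)=\lambda^2(1-qv)$ and $D(v)-v=1-qv$.

\begin{lemma}[Posterior covariance]
\label{lem:kalman}
Under any policy, the conditional laws of $\rho_t$ before and after the games of period $t$ are Gaussian.
Write their covariances as $qP_t$ and $qP_t^+$, and put $Q_t:=P_t^{-1}$ and $Q_t^+:=(P_t^+)^{-1}$.
Then
\begin{equation}
\label{eq:riccati}
P_0=I/q,\qquad Q_t^+=Q_t+L_t/b,\qquad P_{t+1}=\lambda^2P_t^++I .
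\end{equation}
Moreover, $I\preceq P_t\preceq I/q$, and the off-diagonal entries of $Q_t$ are nonpositive.
\end{lemma}

\begin{proof}
The platform's decisions depend only on observed quantities, so they contribute no skill-dependent factor to the likelihood.
The Kalman recursion therefore holds along the realized schedule, which is \eqref{eq:riccati}.
The bounds follow because $D$ maps $[0,1/q]$ into $[1,1/q]$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse: write it as $aI-B$, with $a$ its largest eigenvalue, and expand in a Neumann series.
If $Q_t$ has this sign pattern, then so does $Q_t^+$, and hence so does $Q_{t+1}=I-\lambda^2(Q_t^++\lambda^2I)^{-1}$.
\end{proof}

\subsection{Two Scalar Benchmarks}
\label{sec:benchmarks}
The number $r_\infty$ of \cite[Proposition~3.5]{Nozawa2025} is the unique solution in $(0,1)$ of
$r^2=\lambda^2\bigl(r^2+(1-r^2)^2/(\beta^2+2(1-r^2))\bigr)$.
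In our units,
\begin{equation}
\label{eq:pairing}
1-r_\infty^2=qv_*,\qquad v_*=D\Bigl(v_*-\frac{v_*^2}{b+2v_*}\Bigr).
\end{equation}

The second benchmark is a skill observed directly every second period, with noise variance $s=qn>0$.
The map $M_n\circ D\circ D$ is a contraction of $[0,1/q]$.
The variance therefore converges to a unique cycle
\begin{equation}
\label{eq:cycle}
v_1=D(v_0),\qquad v_2=D(v_1),\qquad v_0=M_n(v_2),
\end{equation}
with $0<v_0<v_1<v_2<1/q$ and $v_0<n$.
We define $\Theta(s):=q(v_1+v_2)/2$. Explicitly,
\begin{equation}
\label{eq:Theta}
\Theta(s)=1-\frac{\lambda^2}{(1-\lambda^2)\bigl(s+\vartheta+\sqrt{s^2+2\vartheta s+1}\bigr)},
\qquad \vartheta:=\frac{1+\lambda^4}{1-\lambda^4}.
\end{equation}
To see this, put $a=q(v_2-v_0)$ and $x=1-qv_2$.
The first two equations in \eqref{eq:cycle} give $x=a(\vartheta-1)/2$ and $1-\Theta(s)=\lambda^2a/(2q)$.
The third reads $a(s+1-x)=(1-x)^2$, that is, $a^{-1}+a(\vartheta^2-1)/4=s+\vartheta$.
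The condition $x<1$ selects the larger root for $a^{-1}$.

\section{Optimal Scheduling and the Limits of Accuracy}
\label{sec:analysis}

We first describe the policy that beats the ceiling.
We then develop a pricing argument and use it for all three lower bounds.

\subsection{The Exhibition Policy}
Let $R\ge1$ and let $N$ be a multiple of $2(R+1)$.
Seat the players permanently at tables of size $R+1$.
Half of the tables meet in even periods and half in odd periods.
When a table meets, one member $o$ plays each of the other $R$, and the members take turns in this role.
The guest $i$ obtains the score $S_i=\rho_{i,t}-\rho_{o,t}+\omega_i$.
The platform gives the host an artificial score $S_o=\omega_o$, drawn independently from $\mathcal N(0,\beta^2)$.

Let $\bar S$ be the mean of these $R+1$ scores.
Starting from $X_0=0$, the ratings at the table are updated by
\begin{equation}
\label{eq:update}
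X_{i,t+1}=\lambda\bigl(X_{i,t}+K_t(S_i-\bar S-X_{i,t})\bigr).
\end{equation}
Here $K_t=u_t/(u_t+b)$ when the table meets and $K_t=0$ otherwise, where $u_0=1/q$ and $u_{t+1}=D((1-K_t)u_t)$.

\begin{proposition}[Error of exhibitions]
\label{prop:exhibition}
The exhibition policy is admissible on every horizon, and each player plays fewer than one game per period in the long run.
Its error satisfies
\[
\lim_{T\to\infty}\Err_T=\Theta(\beta^2)+\frac{1-\Theta(\beta^2)}{R+1}.
\]
Hence $\Err^*\le\Theta(\beta^2)$. If $b\le\lambda^4/4$, then $\Theta(\beta^2)<1-r_\infty^2$.
\end{proposition}

\begin{proof}
There are $NR/(2(R+1))$ games per period, and each player plays $2R$ games in $2(R+1)$ periods.

Let $\widehat X_i$ solve \eqref{eq:update} with $\rho_{i,t}+\omega_i$ in place of $S_i-\bar S$.
This is the scalar Kalman filter for direct observations.
Thus $\rho_{i,t}-\widehat X_{i,t}$ has variance $qu_t$ and is independent of $\widehat X_{i,t}$, which has variance $1-qu_t$.
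The pairs $(\rho_{i,t},\widehat X_{i,t})$ are independent across the table.
The host's skill cancels in $S_i-\bar S$, so by linearity
\[
X_{i,t}=\widehat X_{i,t}-\frac1{R+1}\sum_j\widehat X_{j,t},
\qquad
\E(\rho_{i,t}-X_{i,t})^2=qu_t+\frac{1-qu_t}{R+1}.
\]
Since $u_t$ approaches the alternating values $v_1,v_2$ of \eqref{eq:cycle} with $n=b$, the limit follows.

Finally, $v_0<b$ gives $(v_1+v_2)/2<1+\lambda^2/2+b$.
On the other hand, \eqref{eq:pairing} gives $v_*\ge D(v_*/2)$, so $v_*\ge(1-\lambda^2/2)^{-1}\ge1+\lambda^2/2+\lambda^4/4$.
\end{proof}

\begin{remark}[Opponents can still be chosen by rating]
Fixed tables are not essential if permanent hosts are allowed.
Take $m=\lfloor N^{1/4}\rfloor$ hosts, give each its own $m^2$ partners to play in every period, and leave $m^3$ further players idle.
Split the remaining players evenly between even and odd periods, and let each play a host chosen by \emph{any} rule.
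This respects the budget.
The mean score of the partners of host $o$ is $-\rho_{o,t}+\varepsilon_{o,t}$, where $\E\max_o\varepsilon_{o,t}^2\le(1+\beta^2)/m$.
Subtracting it from a guest's score gives $\rho_{i,t}+\omega_i-\varepsilon_{o,t}$.
The scalar filter fed with this input differs from $\widehat X_{i,t}$ by at most $\sum_{j=1}^t\lambda^j\max_o|\varepsilon_{o,t-j}|$.
The long-run error therefore tends to $\Theta(\beta^2)$ as $N\to\infty$, whatever the assignment rule.
In this sense the invariance principle carries over.
\end{remark}

\subsection{Pricing a Game}
Fix a parameter $g\in(0,1/q)$, to be chosen later, and define
\begin{equation}
\label{eq:potential}
h_0(v):=\int_0^v\frac{g-z}{1-qz}\,dz,\qquad
h(v):=h_0(\min\{v,g\}),\qquad
\chi(v):=\int_v^{D(v)}\frac{(z-g)_+}{1-qz}\,dz .
\end{equation}
Differentiation shows that, for $0\le v<1/q$,
\begin{equation}
\label{eq:drift}
h_0(D(v))-h_0(v)=h_0(1)-v,
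\qquad
h(D(v))-h(v)=h_0(1)-v+\chi(v).
\end{equation}
The second identity extends $\chi$ continuously to $v=1/q$.
The function $\chi$ is nonnegative, and it is nondecreasing because
$\chi'(v)=\bigl((D(v)-g)_+-(v-g)_+\bigr)/(1-qv)$.

We call $\tr h(P)-\tr h(P')$ the \emph{yield} of an update from $P$ to $P'$, and write $\Delta_t:=\tr h(P_t)-\tr h(P_t^+)$.
The term $\chi$ is a penalty for leaving a large variance unmeasured.

\begin{lemma}[From a price to a lower bound]
\label{lem:price}
Let $\pi\ge0$. If an admissible policy always satisfies $\Delta_t-\tr\chi(P_t^+)\le\pi|G_t|$, then
\[
\Err_T\ge\frac q{NT}\sum_{t=1}^T\E\tr P_t\ge q\,D\bigl(h_0(1)-\pi/2\bigr).
\]
\end{lemma}

\begin{proof}
The first inequality holds because the posterior mean minimizes squared error.
Apply \eqref{eq:drift} to the eigenvalues of $P_t^+$ and sum over $t<T$:
\[
\sum_{t<T}\tr P_t^+=NTh_0(1)-\sum_{t<T}\bigl(\Delta_t-\tr\chi(P_t^+)\bigr)+\tr h(P_0)-\tr h(P_T).
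\]
The last difference is nonnegative, since $h(1/q)$ is the maximum of $h$.
Now take expectations, and use the budget and \eqref{eq:riccati}.
\end{proof}

To bound the yield, we pass to the precision $y=1/v$. We have
\[
h(1/y)=\int_y^\infty k,\qquad\text{where}\quad
k(y):=\frac{gy-1}{y^2(y-q)}\ \text{ for }y>1/g,\quad k(y):=0\ \text{ otherwise}.
\]
Define the nonincreasing function
\[
f(n):=\max_{0\le v\le g}\bigl[h_0(v)-h_0(M_n(v))\bigr]\quad(n>0),\qquad f(0):=h_0(g)=\int_0^\infty k .
\]

\begin{lemma}[Yield of one measurement]
\label{lem:rankone}
Let $n>0$.
\begin{enumerate}
\item For every $Q\succ0$ and every unit vector $w$, the precision update $Q\mapsto Q+ww^{\top}/n$ has yield at most $f(n)$.
\item Let $v_0,v_1,v_2$ be the cycle \eqref{eq:cycle} for this $n$, and choose
\begin{equation}
\label{eq:g}
g=v_2+\frac{\lambda^4v_0^2(v_2-v_0)}{v_2^2-\lambda^4v_0^2}.
\end{equation}
Then $v_2<g<1/q$ and $q\,D\bigl(h_0(1)-f(n)/2\bigr)=\Theta(qn)$.
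\end{enumerate}
\end{lemma}

\begin{proof}
(1) The eigenvalues before and after the update interlace: $y_1\le y_1'\le y_2\le\dots\le y_N'$.
The yield is therefore
\begin{equation}
\label{eq:shift}
\int_Jk,\qquad J:=\bigcup_j[y_j,y_j'],\qquad |J|=\sum_j(y_j'-y_j)=\frac1n .
\end{equation}
The function $k(1/z)=z^2(g-z)/(1-qz)$ is strictly log-concave on $(0,g)$, because $g<1/q$.
So $k$ rises and then falls on $(1/g,\infty)$, and it tends to zero at both ends.
Among sets of measure $1/n$, its integral is thus largest on the subinterval of $(1/g,\infty)$ at whose endpoints $k$ takes equal values.
Intervals of length $1/n$ have the form $[1/v,1/M_n(v)]$, so this largest value is $f(n)$.

(2) Since $1-qv_2=\lambda^4(1-qv_0)$, equation \eqref{eq:g} is equivalent to
\[
\frac{v_2^2(g-v_2)}{1-qv_2}=\frac{v_0^2(g-v_0)}{1-qv_0}.
\]
Both sides are affine in $g$. The left side is the smaller one at $g=v_2$ and the larger one at $g=1/q$, so the solution lies between these values.
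The equation says that $k(1/v_2)=k(1/v_0)$, so $[1/v_2,1/v_0]$ is the optimal interval.
By \eqref{eq:drift}, $f(n)=h_0(v_2)-h_0(v_0)=2h_0(1)-v_0-v_1$.
Finally, $D((v_0+v_1)/2)=(v_1+v_2)/2$.
\end{proof}

\subsection{A Universal Red Queen Ceiling}

\begin{theorem}[Sharp universal limit]
\label{thm:universal}
For all $0<\lambda<1$, $\beta>0$, $N$ and $T$, every admissible policy satisfies
\[
\Err_T\ \ge\ \Theta(\beta^2/2)\ \ge\ \max\Bigl\{\tfrac34(1-r_\infty^2),\ \ 1-r_\infty^2-\tfrac12\lambda^2(1-\lambda^2)\Bigr\}.
\]
The constants $3/4$ and $1/2$ in the resulting bounds on $\Err_T$ are best possible. In particular,
\[
\sup_{\lambda,\beta}\ \frac{1-r_\infty^2}{\Err^*}=\frac43 .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (Lower bound).}
A game between $i$ and $j$ adds $(e_i-e_j)(e_i-e_j)^\top/b$ to the precision.
This is the update of Lemma~\ref{lem:rankone} with $n=b/2$.
Choose $g$ by \eqref{eq:g} for this $n$, and apply Lemma~\ref{lem:price} with $\pi=f(b/2)$.

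\medskip
\noindent\textbf{Step 2 (Comparison with pairing).}
Let $\bar v=(v_1+v_2)/2$ for $n=b/2$, and let $a(v)=v-M_{b/2}(v)=2v^2/(b+2v)$, an increasing function.
Equations \eqref{eq:pairing} and \eqref{eq:cycle} give
\[
qv_*=1-\tfrac12\lambda^2a(v_*),\qquad q\bar v=1-\tfrac12\lambda^2a(v_2).
\]
If $v_2<v_*$, these imply $\bar v>v_*>v_2$, which is false. So $v_*\le v_2$.
Since $v_1\ge1$, we have $v_2-v_1=1-qv_1\le\lambda^2\le v_1$.
Hence $\bar v\ge v_2-\lambda^2/2$ and $\bar v\ge\frac34v_2$, and both bounds follow.

\medskip
\noindent\textbf{Step 3 (Sharpness).}
Let $\lambda\uparrow1$ with $b$ fixed.
The solutions of \eqref{eq:pairing}, and of \eqref{eq:cycle} with $n=b$, stay bounded.
Their limits satisfy $v_*^2=b+2v_*$ and $v_2^2=2(b+v_2)$, with $v_1=v_2-1$. Thus
\begin{equation}
\label{eq:slow}
\frac{1-r_\infty^2}{q}\to1+\sqrt{1+b},\qquad
\frac{\Theta(\beta^2)}{q}\to\frac12+\sqrt{1+2b}.
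\end{equation}
As $b\downarrow0$ these limits tend to $2$ and $3/2$.
Since $\Err^*\le\Theta(\beta^2)$, neither constant can be improved.
\end{proof}

\subsection{Exact Optimality at Low Noise}
We now have $\Theta(\beta^2/2)\le\Err^*\le\Theta(\beta^2)$.
The gap arises because a large star places half of the trace of its Laplacian in a single eigenvalue, where it is almost useless.
The next theorem shows that at low noise this waste cannot be avoided.

\begin{theorem}[Optimality of exhibitions]
\label{thm:exact}
For every $\lambda_0\in(0,1)$ there are $b_0,c>0$ with the following property.
If $\lambda_0\le\lambda<1$ and $0<\beta^2\le b_0(1-\lambda^2)$, then every admissible policy, for every $N$ and $T$, has $\Err_T\ge\Theta(\beta^2)$. Consequently,
\[
\Err^*=\Theta(\beta^2)<1-r_\infty^2 .
\]
If, in addition, no player ever plays more than $R\ge1$ games in one period, then
\[
\Err_T\ge\Theta(\beta^2)+c\beta^2/R .
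\]
\end{theorem}

In this subsection $g$ is given by \eqref{eq:g} with $n=b$, and $C$ denotes constants that depend only on $\lambda_0$.
We have $v_0<b$, $v_2=1+\lambda^2+\lambda^4v_0$ and $g-v_2\le v_0^2/(v_2+v_0)$. Therefore
\begin{equation}
\label{eq:grange}
1+\lambda^2\le g\le1+\lambda^2+2b .
\end{equation}
Put
\[
\epsilon:=\frac1{16},\qquad F(\ell):=\frac{\ell}{\ell+\epsilon},\qquad \psi(\ell):=\Bigl(\frac{\ell-1}{\ell+1}\Bigr)^2 .
\]
The proof uses two lemmas, established in Appendices~\ref{app:graph} and~\ref{app:majorant}.

\begin{lemma}[Stars are nearly extremal]
\label{lem:graph}
Let $H$ be a connected multigraph with $m\ge2$ vertices, and let $\ell_1,\dots,\ell_{m-1}$ be its positive Laplacian eigenvalues. Then
\[
\sum_{j=1}^{m-1}\bigl(F(\ell_j)-F(1)\bigr)\le|H|-m+2 .
\]
\end{lemma}

\begin{lemma}[A majorant for the yield]
\label{lem:majorant}
If $b_0$ is small enough, there is $\alpha\in[0,Cb]$ such that the function
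\[
\bar f(\ell):=f(b)+\alpha\bigl(F(\ell)-F(1)\bigr)-\frac b{64}\psi(\ell)
\]
satisfies $\bar f(\ell)\ge f(b/\ell)$ and $\bar f(\ell)\ge f(0)-Cb$ for all $\ell>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a period and omit its index. We shall prove that
\begin{equation}
\label{eq:key}
\Delta-\tr\chi(P^+)\le f(b)|G|-\frac b{64}\sum_j\psi(\ell_j),
\end{equation}
where the $\ell_j$ are the positive eigenvalues of $L$.

\medskip
\noindent\textbf{Step 1 (A small excess per component).}
A component will mean a connected component of $G$ with at least two vertices.
Write $L=\sum_j\ell_jw_jw_j^\top$, where the $w_j$ are orthonormal and each is supported on one component.
We write $j\in H$ if $w_j$ is supported on $H$.

Add the terms $\ell_jw_jw_j^\top/b$ to $Q$ one at a time, and let $\gamma_j$ be the yield of the $j$th addition.
Then $\Delta=\sum_j\gamma_j$, and $\gamma_j\le\bar f(\ell_j)$ by Lemmas~\ref{lem:rankone} and~\ref{lem:majorant}.
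Since $f(0)\ge g^2/2\ge1/2$ and $f(b)=\bar f(1)\ge f(0)-Cb$, we have $\alpha\le f(b)$ for small $b_0$.
For a component $H$ with $m$ vertices, Lemma~\ref{lem:graph} now gives
\begin{equation}
\label{eq:component}
\sum_{j\in H}\Bigl(\bar f(\ell_j)+\frac b{64}\psi(\ell_j)\Bigr)
\le(m-1)f(b)+\alpha(|H|-m+2)\le f(b)|H|+\alpha .
\end{equation}
It remains to recover $\alpha$ from each component.

Put $\tau_i:=(1+i\lambda_0^2/3)^{-1}$ for $i=1,2,3$, and $\delta:=(\tau_2-\tau_3)/3$.
By \eqref{eq:grange}, $1>\tau_1>\tau_2>\tau_3\ge1/g$.
Call $H$ \emph{early} if $w_j^\top Qw_j>\tau_2$ for some $j\in H$, and \emph{late} otherwise.

\medskip
\noindent\textbf{Step 2 (An early component wastes a measurement).}
Let $w=w_j$ satisfy $w^\top Qw>\tau_2$, and let $Q'$ be the precision just before the $j$th addition.
The earlier additions are orthogonal to $w$, so $Q'w=Qw$.
In particular $|Q'w|\le1$, since $Q\preceq I$.

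Let $y_1\le\dots\le y_N$ be the eigenvalues of $Q'$, and let $z_1\le\dots\le z_{N-1}$ be those of its compression to $w^\perp$.
The addition does not change this compression, so Cauchy interlacing gives $y_i\le y_i'\le z_i\le y_{i+1}$ for $i<N$.
Up to endpoints, the set $J$ in \eqref{eq:shift} is thus disjoint from
\[
W:=[0,y_1]\cup\bigcup_{i<N}[z_i,y_{i+1}].
\]
Comparing the traces of $Q'$ and its compression, and the traces of their squares, gives
\[
|W|=w^\top Q'w>\tau_2,\qquad
\int_W2y\,dy=2|Q'w|^2-(w^\top Q'w)^2\le2 .
\]
Hence $|W\cap[1/\delta,\infty)|\le\delta$, and so $|W\cap[\tau_3+\delta,1/\delta]|\ge\delta$.
On the interval $[\tau_3+\delta,1/\delta]$ we have $gy-1\ge\delta$ and $y^2(y-q)\le\delta^{-3}$, so $k\ge\delta^4$. Therefore
\[
\gamma_j\le f(0)-\int_Wk\le f(0)-\delta^5\le\bar f(\ell_j)-\alpha
\]
for small $b_0$, by Lemma~\ref{lem:majorant}. This recovers $\alpha$ from each early component.

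\medskip
\noindent\textbf{Step 3 (A late component leaves its mean uncertain).}
Let $H$ be late, with $m$ vertices, and let $u_H$ be its indicator vector divided by $\sqrt m$.
The vectors $u_H$ and $w_j$, $j\in H$, form an orthonormal basis of the vectors supported on $H$.
Let $Q_H$ be the principal submatrix of $Q$ on $H$.
Its off-diagonal entries are nonpositive by Lemma~\ref{lem:kalman}, so
\[
m\,u_H^\top Qu_H\le\tr Q_H=u_H^\top Qu_H+\sum_{j\in H}w_j^\top Qw_j\le u_H^\top Qu_H+(m-1)\tau_2 .
\]
Since $Lu_H=0$, it follows that $u_H^\top Q^+u_H=u_H^\top Qu_H\le\tau_2$.

By \eqref{eq:grange}, $1/\tau_1<g$ and $D(1/\tau_1)\ge g+\lambda_0^4/4$ for small $b_0$.
Hence $\chi(1/\tau_1)\ge c_1:=\lambda_0^8/32$.
As $\chi$ is nonnegative and nondecreasing, $\chi(1/y)\ge c_1(\tau_1-y)_+$ for all $y\ge q$.
The right side is convex and nonnegative, and the vectors $u_H$ are orthonormal. Jensen's inequality gives
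\[
\tr\chi(P^+)\ge c_1\sum_{H\text{ late}}\bigl(\tau_1-u_H^\top Q^+u_H\bigr)_+
\ge c_1(\tau_1-\tau_2)\,\#\{\text{late components}\}.
\]
For small $b_0$ we have $c_1(\tau_1-\tau_2)\ge\alpha$.
Together with \eqref{eq:component} and Step~2, this proves \eqref{eq:key}.

\medskip
\noindent\textbf{Step 4 (Conclusion).}
By \eqref{eq:key}, Lemma~\ref{lem:price} applies with $\pi=f(b)$, and Lemma~\ref{lem:rankone} gives $\Err_T\ge\Theta(\beta^2)$.
Taking $b_0\le\lambda_0^4/4$, the statement about $\Err^*$ follows from Proposition~\ref{prop:exhibition}.

Suppose that all degrees are at most $R$, so that $\ell_j\le2R$.
Since $\psi\ge1/25$ on $[3/2,\infty)$, we have $\psi(\ell_j)\ge(\ell_j-3/2)/(50R)$.
There are at most $|G|$ positive eigenvalues, and their sum is $2|G|$.
Hence $\sum_j\psi(\ell_j)\ge|G|/(100R)$.
Lemma~\ref{lem:price} now applies with $\pi=f(b)-b/(6400R)\ge0$, which raises the lower bound by $\lambda^2\beta^2/(12800R)$.
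\end{proof}

\begin{remark}[Large tables are necessary]
Fix $\lambda$ and $\beta$ as in Theorem~\ref{thm:exact}.
The best error under a cap of $R$ games exceeds $\Err^*$ by an amount between $c\beta^2/R$ and $1/(R+1)$.
The optimum therefore requires unbounded bursts of games by single players.
It requires no elaborate estimator, since \eqref{eq:update} stores one rating per player.
\end{remark}

\subsection{Mean-Field Optimality of Pairing at High Noise}
\label{sec:mf}
Under the optimal policy of \cite{Nozawa2025}, the errors of two opponents are independent in the mean-field limit.
Keeping this rule while allowing unequal activity gives the following \emph{reduced model}.
Each player carries a variance $v_{i,t}$, which starts at $1/q$ and is mapped by $D$ between periods.
A game between players with variances $v$ and $v'$ replaces them by
\begin{equation}
\label{eq:mf}
v^+=M_{b+v'}(v)=v-\frac{v^2}{b+v+v'},\qquad v'^+=M_{b+v}(v').
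\end{equation}
The reduced error is $\frac q{NT}\sum_{t=1}^T\sum_i\E v_{i,t}$.
One perfect matching per period reproduces the recursion of \cite{Nozawa2025}, with long-run error $1-r_\infty^2$.

The platform may now pair players by uncertainty in any way.
The next lemma, proved in Appendix~\ref{app:twopoint}, shows that two kinds of game dominate all others.
For $v,v'\in[0,1/q)$, put
\[
Y(v,v'):=h_0(v)-h_0(v^+)+h_0(v')-h_0(v'^+).
\]

\begin{lemma}[Equal opponents or a known opponent]
\label{lem:twopoint}
For all $g\in(0,1/q)$ and $v,v'\in[0,1/q)$, there is $u\in[0,1/q)$ with $Y(v,v')\le\max\{Y(u,u),Y(u,0)\}$.
\end{lemma}

\begin{theorem}[Pairing is optimal in the reduced model]
\label{thm:mf}
If $0<\lambda<1$ and $\beta^2\ge3(1-\lambda^2)$, then every schedule within the budget has reduced error at least $1-r_\infty^2$, for every $N$ and $T$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (The best game between equals).}
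For $v=v'$, put $K=v/(b+2v)\le1/2$, so that $v^+=(1-K)v$. Differentiation gives
\[
\frac{d}{dv}Y(v,v)=\frac{2K}{1-qv^+}\,B(v),\qquad
B(v):=2(1-K)(g-v^+)-\frac{(1-qg)v}{1-qv}.
\]
The function $B$ is strictly decreasing while $v^+\le g$, and it is negative afterwards.
The number $B(v_*)$ is affine in $g$, negative at $g=v_*$ and positive at $g=1/q$.
Choose $g\in(v_*,1/q)$ with $B(v_*)=0$.
Then $Y(v,v)$ is largest at $v_*$, where by \eqref{eq:drift} it equals $\pi:=2(h_0(1)-v_*^+)\ge0$.

Since $g>v_*$, the equation $B(v_*)=0$ gives $g\le v_*\bigl(1-K+\frac1{2(1-K)}\bigr)\le\frac32v_*$.
By \eqref{eq:pairing}, $v_*^2\le b+2v_*$, so $v_*\le1+\sqrt{1+b}\le b$ when $b\ge3$. Thus $g\le3b/2$.

\medskip
\noindent\textbf{Step 2 (A known opponent is no better).}
Both outputs of \eqref{eq:mf} are nondecreasing in both inputs, and $h$ is constant beyond $g$.
Hence the yield of a game is at most $Y(\min\{v,g\},\min\{v',g\})$.
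It is also at least $Y(v,v')$, because $h_0'\le h'$.
To bound $Y(v,0)$ we may therefore assume $0<v\le g$, and then $A:=v^2/(b+v)\le b$.

Let $u>0$ satisfy $2u^2/(b+2u)=A$. Solving the two quadratic equations gives
\[
v-u=\frac{bA/2}{\sqrt{A^2/4+bA}+\sqrt{A^2/4+bA/2}}\ge\frac{A}{\sqrt5+\sqrt3}\ge\frac A4 .
\]
As $h_0'$ is concave and decreasing,
\[
Y(v,0)=\int_{v-A}^{v}h_0'\le2\int_{v-3A/4}^{v-A/4}h_0'\le2\int_{u-A/2}^{u}h_0'=Y(u,u)\le\pi .
\]

\medskip
\noindent\textbf{Step 3 (Conclusion).}
By Lemma~\ref{lem:twopoint} and the preceding steps, every game has yield at most $\pi$.
The proof of the second inequality in Lemma~\ref{lem:price} applies unchanged to the diagonal matrices of variances.
It bounds the reduced error below by $qD(v_*^+)=qv_*=1-r_\infty^2$.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:mf} does not cover estimators that use correlations between players.
For those, Theorem~\ref{thm:universal} limits the possible gain to $\lambda^2(1-\lambda^2)/2$.
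\end{remark}

\section{Numerical Illustration}
\label{sec:numerics}

The table evaluates the three errors in units of $q$ in the limit $\lambda\uparrow1$, using \eqref{eq:slow}. No simulation is involved.

\begin{center}
\begin{tabular}{l|cccccc}
$b=\beta^2/(1-\lambda^2)$ & $0$ & $0.5$ & $1$ & $2$ & $3$ & $50$\\\hline
Pairing, $1+\sqrt{1+b}$ & 2.000 & 2.225 & 2.414 & 2.732 & 3.000 & 8.141\\
Exhibitions, $\frac12+\sqrt{1+2b}$ & 1.500 & 1.914 & 2.232 & 2.736 & 3.146 & 10.550\\
Lower bound, $\frac12+\sqrt{1+b}$ & 1.500 & 1.725 & 1.914 & 2.232 & 2.500 & 7.641
\end{tabular}
\end{center}

In this limit, exhibitions beat pairing exactly when $b<(3+2\sqrt6)/4\approx1.97$.
The parameters $\lambda=0.99$ and $\beta^2=1$ used in \cite{Nozawa2025} give $b\approx50$.
At that noise level the table leaves room for a gain of only about six percent.

\section{Conclusion}
\label{sec:conclusion}

We have studied the Red Queen ceiling when only the total number of games is fixed.
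The analysis supports three conclusions.

\begin{enumerate}
\item \emph{Most of the ceiling is forced by the budget.}
At least three quarters of the error $1-r_\infty^2$ survives every schedule and every estimator, and this fraction is sharp.

\item \emph{The remaining quarter depends on the timing of games.}
At sufficiently low noise the optimal error is $\Theta(\beta^2)$.
It can be approached with the same long-run activity for every player, but only through large bursts of games.

\item \emph{The best design changes with the noise.}
For $b\ge3$, one game per player per period is optimal in the reduced model.
\end{enumerate}

Two questions remain open.
The first is the value of $\Err^*$ for $b>b_0$, and in particular the largest noise level at which exhibitions are optimal.
The static results of \cite{JW} suggest that other designs may win in an intermediate range.
The second is the optimal policy when the platform also values close games and pays for the time that guests spend waiting for a host.

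\appendix

\section{Proofs of the Technical Lemmas}

\subsection{The Laplacian Inequality (Proof of Lemma~\ref{lem:graph})}
\label{app:graph}

The function $F$ is increasing, with $F(0)=0$ and $F<1$.
By interlacing, removing an edge lowers $\tr F(L)$ by at most one, and so does deleting a row and the corresponding column.
Remove $|H|-m+1$ edges to obtain a spanning tree, choose a root, and let $L_0$ be the Laplacian of the tree without the root's row and column. Then
\[
\tr F(L)\le|H|-m+2+\tr F(L_0),\qquad \tr F(L_0)=m-1-\epsilon\tr(L_0+\epsilon I)^{-1}.
\]
It therefore suffices to prove
\begin{equation}
\label{eq:tree}
\tr(L_0+\epsilon I)^{-1}\ge\frac{m-1}{1+\epsilon}.
\end{equation}

Apply Gaussian elimination to $L_0+\epsilon I$, starting from the leaves.
The pivot at a non-root vertex $i$, and its derivative in $\epsilon$, are
\[
p_i=1+\epsilon+\sum_c\Bigl(1-\frac1{p_c}\Bigr)>1,\qquad
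p_i'=1+\sum_c\frac{p_c'}{p_c^2},
\]
where $c$ runs over the children of $i$.
Differentiating $\log\det(L_0+\epsilon I)=\sum_i\log p_i$ gives $\tr(L_0+\epsilon I)^{-1}=\sum_ip_i'/p_i$.
Let $Z_i$ be the sum of $p_j'/p_j-1/(1+\epsilon)$ over $j=i$ and all descendants $j$ of $i$.
We show by induction from the leaves that
\begin{equation}
\label{eq:induction}
Z_i\ge0,\qquad Z_i+\frac{p_i'}{2p_i^2}\ge2\Bigl(1-\frac1{p_i}\Bigr).
\end{equation}
Summing the first inequality over the children of the root then gives \eqref{eq:tree}.

Put $x=\sum_c(1-1/p_c)$, $S=\sum_cp_c'/p_c^2$, $Z=\sum_cZ_c$ and $p=p_i=1+\epsilon+x$.
At a leaf these sums are zero.
The induction hypothesis gives $Z\ge0$ and $Z+S/2\ge2x$. Hence
\[
pZ_i=pZ+S-\frac x{1+\epsilon}\ge\min\{p,2\}\Bigl(Z+\frac S2\Bigr)-x\ge2x\min\{p,2\}-x\ge0 .
\]
After multiplication by $p$, the second inequality in \eqref{eq:induction} reads
\[
pZ_i+\frac{1+S}{2p}\ge2x+2\epsilon .
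\]
If $p\ge2$, the left side is at least $3x$, and $x\ge1-\epsilon\ge2\epsilon$.
If $p<2$, it is at least
\[
2x(1+x)-x+\tfrac14=2x+2\bigl(x-\tfrac14\bigr)^2+\tfrac18\ge2x+2\epsilon .
\]
This completes the induction. \qed

\subsection{The Majorant (Proof of Lemma~\ref{lem:majorant})}
\label{app:majorant}

By \eqref{eq:grange}, $1-qg\ge\lambda_0^4-2b_0$.
For small $b_0$, the pair $(q,g)$ therefore lies in a fixed compact subset of $\{q\ge0,\ 1\le g\le5/2,\ qg<1\}$.
The integral defining $h_0$ is smooth in these parameters, including at $q=0$.

For small $n$, the maximum defining $f(n)$ does not change if $v$ is allowed to exceed $g$ slightly, since both terms of $h_0(v)-h_0(M_n(v))$ decrease there.
As $n\downarrow0$ this function converges uniformly to $h_0$, whose unique maximum is at $v=g$, with $h_0''(g)=-1/(1-qg)\le-1$.
By the implicit function theorem and compactness, there is $n_0>0$, depending only on $\lambda_0$, such that $f$ is twice continuously differentiable on $[0,n_0]$ with $|f''|\le C$.
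Moreover $f'(0)=-h_0'(0)=-g$.
After decreasing $n_0$, we have $1/2\le-f'\le3$ on $[0,n_0]$.

Take $b_0\le n_0$, and put $a:=-f'(b)$ and $\alpha:=ab(1+\epsilon)^2/\epsilon$.
Since $F$ and $\psi$ take values in $[0,1]$, the bound $\bar f\ge f(0)-Cb$ is immediate.
A direct computation gives
\begin{equation}
\label{eq:tangent}
\alpha\bigl(F(\ell)-F(1)\bigr)=ab\,\frac{\ell-1}{\ell}+ab\epsilon\,\frac{(\ell-1)^2}{\ell(\ell+\epsilon)} .
\end{equation}
If $b/\ell\le n_0$, Taylor's formula at $b$ gives
\[
f(b/\ell)\le f(b)+ab\,\frac{\ell-1}{\ell}+Cb^2\,\frac{(\ell-1)^2}{\ell^2}.
\]
The last term here is $C(b+\epsilon b/\ell)/(a\epsilon)$ times the last term in \eqref{eq:tangent}.
Since $b$ and $b/\ell$ are at most $n_0$, this factor is at most $1/2$ once $n_0$ is fixed small enough.
The other half of that term is at least $b\epsilon\psi(\ell)/4=b\psi(\ell)/64$.
Thus $f(b/\ell)\le\bar f(\ell)$.

If $b/\ell>n_0$, then $f(b/\ell)\le f(n_0)\le f(0)-n_0/2$.
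This is at most $f(0)-Cb\le\bar f(\ell)$ once $b_0$ is small enough in terms of $n_0$. \qed

\subsection{Reduction to Two Kinds of Game (Proof of Lemma~\ref{lem:twopoint})}
\label{app:twopoint}

Put $s=v+v'$, $p=vv'$ and $d=b+s$.
By \eqref{eq:mf}, the total reduction of variance and the product of the new variances are
\[
A=\frac{s^2-2p}{d},\qquad v^+v'^+=bx+x^2,\quad\text{where }x:=p/d .
\]
We may assume $A>0$.
Since $h_0(v)=v/q+\mu\log(1-qv)$ with $\mu=(1-qg)/q^2>0$, we have
\[
Y(v,v')=\frac Aq-\mu\log\frac{U^+}{U},
\]
where
\begin{align*}
U&:=(1-qv)(1-qv')=1-qs+q^2p,\\
U^+&:=(1-qv^+)(1-qv'^+)=1-q(s-A)+q^2(bx+x^2).
\end{align*}
Let $\theta\ge1$ be the value of $U^+/U$ at the given pair.

Now keep $A$ fixed and vary $s$, so that $p=(s^2-Ad)/2$.
Let $I$ be the largest interval containing the given $s$ on which $s$ and $p$ are the sum and product of two numbers in $[0,1/q]$.
It is compact.
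At each endpoint the two numbers are equal, or one is $0$, or one is $1/q$.

Write $\zeta=b/d\in(0,1)$, and let primes on $p$ and $x$ denote derivatives in $s$.
Then $p''=1$, $x'=(1-\zeta^2)/2$ and $x''=\zeta^2/d$.
Also $2x\le d(1-\zeta)^2/2$, because $p\le s^2/4$. Therefore, on $I$,
\begin{align*}
(bx+x^2)''=(b+2x)x''+2(x')^2
&\le\zeta^3+\tfrac12(1-\zeta)^2(1+2\zeta+2\zeta^2)\\
&\le\zeta^3+(1-\zeta)(1+\zeta+\zeta^2)=1 .
\end{align*}
It follows that $(U^+-\theta U)''\le q^2(1-\theta)\le0$.
This concave function vanishes at the given $s$, so it is nonpositive at an endpoint of $I$.
Since $U^+>0$ throughout $I$, we have $U>0$ at that endpoint, and neither variance there is $1/q$.
The endpoint is thus a pair $(u,u)$ or $(u,0)$ with the same $A$ and with $U^+/U\le\theta$.
Its value of $Y$ is at least $Y(v,v')$. \qed

\end{document}
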